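# The Price of Covariate Mismatch in Federated Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all centers of a federation record the same $d$ covariates, a few model-sized messages per center are enough to predict as well as with pooled data. We show that this fails when centers record different covariates, and we find the rate that replaces it. For well-overlapping feature sets and well-conditioned data, the optimal excess risk under a communication budget, or at a fixed level of differential privacy, is determined up to logarithms by the spectrum of the covariance matrix of the centers' oracle residuals. A polynomial-time protocol attains this rate without knowing the spectrum. A matching lower bound holds around every Gaussian law, for any amount of interaction. With random feature sets, $K$ centers of size $m$, $n=Km$, and $bd$ bits per center, the minimax rate is $\min\{1,\frac dn(1+\min\{K,d,m\}/b)\}$. Nested feature sets, in contrast, cost no more than identical ones.

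## 1 Introduction

Institutions that train a predictor together seldom measure the same variables. Ayme and Khellaf (2026) call this *covariate mismatch* and ask for federated procedures that give every center its own best linear predictor. They propose methods at several communication costs. Zero imputation needs only model-sized messages, but it is biased. Their plug-in estimator is consistent, but it transmits $d^2$ numbers per center. Optimal linear imputation reaches the pooled rate $d/n$, but this guarantee assumes a known covariance matrix.

It has remained unclear whether the expensive messages are necessary. Without mismatch they are not, because all centers want the same predictor and one message serves them all. Under mismatch, each center needs the covariance matrix along its own direction, so the centers compete for bandwidth and for privacy budget. We quantify this competition.

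**Our Contributions.**

- **The mismatch spectrum.** In Section 2 we define a rate $\Phi(P)$ from the eigenvalues of the covariance matrix of the $K$ oracle residuals.
- **An adaptive protocol.** Theorem 3.1 gives a protocol whose excess risk is $\Phi(P)$, up to logarithms, for all well-conditioned sub-Gaussian laws $P$ at once. The linear model need not be well specified.
- **A lower bound at every instance.** Theorem 3.2 shows that no interactive protocol does better near any Gaussian law. It loses no logarithm and lets each center use its own raw data freely.
- **Collaborative versus local learning.** Section 4 evaluates the rate for nested and for random patterns. Up to logarithms, and for $n\gg d$, the results are as follows.

| | Identical or nested patterns | Random patterns |
|---|---|---|
| Bits per center to reach $d/n$ | $d$ | $d\cdot\min\{K,d,m\}$ |
| Privacy term at level $\rho$ | $d^2/(Km^2\rho)$ | $\min\{K,d\}\cdot d^2/(Km^2\rho)$ |

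**Related Work.** Pattern-wise linear prediction was studied by Le Morvan et al. (2020) and Ayme et al. (2022). Risebrow and Berrett (2026) give minimax rates for the regression vector under blockwise missingness. These works use centralized data. Closest to our setting, Cheng, Cheng and Duchi (2023) obtain nearly optimal asymptotic rates for collaborating agents when the covariance is known, at a cost quadratic in the number of local features. Neither they nor Ayme and Khellaf bound the necessary communication from below.

For a single shared parameter, limits are known under communication constraints (Duchi et al., 2014; Braverman et al., 2016) and under federated privacy (Li et al., 2024). In personalized learning, Hanzely et al. (2020) and Yu et al. (2024) count the rounds needed to optimize a penalized objective. Auddy, Cai and Chakraborty (2026) study private vertical learning, where the sites hold the same individuals.

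Our lower bound builds on the van Trees inequality (Gill and Levit, 1995). It also uses the Fisher information method developed for communication by Barnes, Han and Özgür (2020) and Barnes and Özgür (2021), and for privacy by Cai, Chakraborty and Vuursteen (2024). The additional difficulties here are that the score is not sub-Gaussian and that $K$ decoders, each with private side information, estimate $K$ different nonlinear functionals. Our protocol combines component-wise moments (Loh and Wainwright, 2012; Ayme and Khellaf, 2026) with singular value projection (Jain et al., 2010, 2014). A spectrum also governs the private release of linear queries (Li and Miklau, 2013). There the queries are known in advance, whereas here they are the unknown predictors themselves.

**Notations.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\odot,\oslash$ for entrywise product and division. The norm $\|\cdot\|$ is the Euclidean or operator norm. We set $\operatorname{avg}_k=\frac1K\sum_{k=1}^K$, $p=d+1$ and $L=1+\log(nd)$. Unless stated otherwise, $c,C>0$ depend only on the parameters $\pi,\kappa$ below and may change from line to line.

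## 2 Background

Center $k\in[K]$ observes the features $\mathrm{obs}(k)\subset[d]$ and holds $m$ copies of $(X_{\mathrm{obs}(k)},Y)$. The $n=Km$ underlying records $Z=(X,Y)\in\mathbb R^p$ are i.i.d. with law $P$. The patterns are fixed and known to all parties. This is the MCAR model of Ayme and Khellaf with equal center sizes. We write $\Gamma=\mathbb E[ZZ^\top]$, $\Sigma=\mathbb E[XX^\top]$ and $\gamma=\mathbb E[XY]$.

**Assumption 1 (Overlap).** For some $\pi\in(0,1]$ with $\pi^2d\ge32$, every pair of features is observed by at least $\pi K$ centers, and every center observes at least $\pi d$ features.

**Assumption 2 (Moments).** The law $P$ belongs to the class $\mathcal P_\kappa$ of laws such that $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$ and $\mathbb E\exp(\langle a,Z\rangle^2/(3\kappa))\le2$ for all unit vectors $a$.

For a centered Gaussian law, the second condition follows from the first.

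### 2.1 The mismatch spectrum

The best linear predictor of center $k$ has coefficients $\theta^{(k)}_\star=\Sigma_{\mathrm{obs}(k)}^{-1}\gamma_{\mathrm{obs}(k)}$. Its residual is $\varepsilon_k=Y-X_{\mathrm{obs}(k)}^\top\theta_\star^{(k)}$. The excess risk of estimated coefficients $\hat\theta^{(1)},\dots,\hat\theta^{(K)}$ on an independent test record is

$$\mathcal E(P)=\operatorname{avg}_k\Big\{\mathbb E\big[(Y-X_{\mathrm{obs}(k)}^\top\hat\theta^{(k)})^2\big]-\mathbb E[\varepsilon_k^2]\Big\}.$$

Evaluate all $K$ residuals on the same record. The *mismatch spectrum* is the sequence $\lambda_1\ge\lambda_2\ge\cdots$ of eigenvalues of the matrix $(\mathbb E[\varepsilon_k\varepsilon_l]/K)_{k,l\in[K]}$, padded with zeros. Its tails are

$$t_r(P)=\sum_{i\ge r}\lambda_i=\min_{\dim V<r}\ \operatorname{avg}_k\operatorname{dist}^2_{L^2(P)}(\varepsilon_k,V),\tag{1}$$

where $V$ ranges over subspaces of linear forms in $Z$. The second equality is the Eckart–Young theorem. Thus $t_1$ is the optimal global risk, and $t_r=0$ for $r>K\wedge p$. Without mismatch, $t_2=0$.

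### 2.2 Federated protocols

A *protocol* consists of finitely many public messages. Each message depends on its sender's data and private coins, on public coins, and on the earlier messages. The public coins and past messages determine who speaks next and when to stop. The transcript $\mathcal T$ contains all messages and public coins. At the end, center $k$ computes $\hat\theta^{(k)}$ from $\mathcal T$ and its own data and coins. We consider two constraints.

- **Budget $b\ge1$.** Messages are prefix-free binary strings. Whatever the law of the data, the centers together send at most $Kbd$ bits in expectation. Messages from the server are free. Roughly, $b$ counts model-sized messages per center.
- **Privacy $\rho\in(0,1]$.** Messages are unrestricted, but $\mathcal T$ is $\rho$-zCDP (Bun and Steinke, 2016). This means that replacing one record changes its law by at most $a\rho$ in Rényi divergence of order $a$, for all $a>1$. The final predictors stay at their centers and need not be private.

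Define

$$\eta_r=\frac dn\Big(1+\frac{r\wedge m}{b}\Big)\ \ \text{(budget)},\qquad \eta_r=\frac dn\Big(1+\frac{rd}{m\rho}\Big)\ \ \text{(privacy)},$$

and, in either model,

$$\Phi(P)=\max_{r\ge1}\ t_r(P)\,(1\wedge\eta_r).\tag{2}$$

The quantity $\eta_r$ is the squared error with which the federation can learn $\Gamma$ along each of $r$ directions. The tail $t_r$ is the part of the residuals that fewer than $r$ directions cannot capture. We will often use that $\eta_r$ is nondecreasing and $\eta_r/r$ is nonincreasing.

## 3 Optimal Rates under Federated Constraints

### 3.1 A spectral protocol

Write $\varepsilon_k=w_k^\top Z$ and $W_\star=K^{-1/2}[w_1,\dots,w_K]$. This matrix lies in the affine space $\mathcal A$ of $p\times K$ matrices whose $k$-th column vanishes on the features missing at center $k$ and has last entry $K^{-1/2}$. Each element of $\mathcal A$ encodes $K$ linear predictors. The projection $\operatorname{Proj}$ onto $\mathcal A$ resets the constrained entries.

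The server starts from $W=\operatorname{Proj}(0)$ and repeats the following steps $T=\lceil\kappa^2L\rceil$ times.

1. Compute the truncated singular value decomposition $V=\sum_{i\le r_0}\sigma_iu_iz_i^\top$ of $W$.
2. Obtain estimates $\hat y_i$ of $\Gamma u_i$ from fresh records. Direction $i$ receives a share of the budget roughly proportional to $1/i$.
3. Replace $W$ by $W^+=\operatorname{Proj}\big(V-\kappa^{-1}\sum_{i\le r_0}\sigma_i\hat y_iz_i^\top\big)$.

Appendix A specifies step 2 and the rank $r_0$. Neither depends on $P$.

**Theorem 3.1 (Upper bound).** *Grant Assumption 1 and let $m\ge CL$. In the budget model, let also $b\ge CL^4$. The protocol runs in polynomial time. It sends at most $bd$ bits per center in the budget model, and it is $\rho$-private in the privacy model. For every $P\in\mathcal P_\kappa$,*

$$\mathcal E(P)\le CL^6\,\Phi(P).$$

The protocol therefore adapts to the unknown spectrum. The iterates reveal which directions the centers share, and most of the budget goes to those directions.

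### 3.2 A lower bound for all protocols

**Theorem 3.2 (Lower bound).** *Grant Assumption 1 and let $P_0=\mathcal N(0,\Gamma_0)$, with $\Gamma_0\succ0$ arbitrary. For every protocol with budget $b$, or with privacy $\rho$, there is a law $P=\mathcal N(0,\Gamma)$ such that*

$$\tfrac12\Gamma_0\preceq\Gamma\preceq\tfrac32\Gamma_0,\qquad\Phi(P)\le4\Phi(P_0),$$

*and*

$$\mathcal E(P)\ge c\,\max_{r\ge1}\ t_r(P_0)\min\Big\{1,\frac dm,\eta_r\Big\},$$

*where $c$ depends only on $\pi$. In the budget model, the right-hand side is at least $c\,\Phi(P_0)/2$. The same holds in the privacy model if $m\le d$ or $m\rho\ge d$.*

The proof is in Appendix B. The hard law $P$ is close to $P_0$ and has no larger rate, up to a constant. So for every centered Gaussian $P_0\in\mathcal P_\kappa$, the minimax risk over $\{P\in\mathcal P_{2\kappa}:\Phi(P)\le4\Phi(P_0)\}$ is $\Phi(P_0)$ up to logarithms. In the remaining privacy window $d<m<d/\rho$, the two theorems can differ by a further factor of at most $1/\rho$.

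**Remark 3.3.** When $m\ge d$, the budget rate reduces to

$$\Phi\asymp\frac dn\Big(t_1+\frac{\nu}{b}\Big),\qquad\nu=\max_r\ r\,t_r .$$

Up to logarithms, $\nu$ is the number of model-sized messages per center that the pooled rate requires.

## 4 Theoretical Comparison of Methods

### 4.1 Local Learning

Local learning sends nothing, so it satisfies both constraints. Theorem 3.1, applied to a single center with an unlimited budget, bounds its excess risk by $CL^6(1\wedge d/m)$. Collaboration is useful to the extent that it replaces $d/m$ by $d/n$.

### 4.2 Nested Patterns

**Proposition 4.1.** *Suppose that the patterns can be split into $\omega$ chains for inclusion. Then $t_r(P)\le2\omega\,\mathbb E[Y^2]/r$ for all $r$. Hence $\Phi(P)\le2\kappa\,\eta_\omega$ on $\mathcal P_\kappa$.*

By Dilworth's theorem, one can take $\omega$ to be the largest number of pairwise incomparable patterns. Nested patterns have $\omega=1$. They enjoy the rate of complete data, even when all $K$ patterns differ. The results of this section are proved in Appendix C.

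### 4.3 Typical-Case Analysis

We now use the Bernoulli model of Ayme and Khellaf. Each center observes each feature independently with probability $\tau\in[1/2,1)$. Let $q=1-\tau$.

**Proposition 4.2.** *Let $\mu\ge1$ and $q(K\wedge d)\ge C\log(2Kd)$, with constants depending only on $\kappa$ and $\mu$. With probability at least $1-1/(Kd)$ over the patterns, Assumption 1 holds with $\pi=1/8$, and every $P\in\mathcal P_\kappa$ satisfies:*

1. *$t_2(P)\le Cq\|\gamma\|^2$;*
2. *if $d\|\gamma\|_\infty^2\le\mu\|\gamma\|^2$, then $t_r(P)\ge cq\|\gamma\|^2$ for all $r\le c(K\wedge d)$.*

Consequently, every law whose signal is spread over the features has

$$\Phi(P)\asymp(1\wedge\eta_1)+q\|\gamma\|^2\,(1\wedge\eta_{K\wedge d}).$$

The first term is the complete-data rate, and the second is the price of mismatch.

**Corollary 4.3 (Minimax rates).** *Fix $\tau\in[1/2,1)$ and $\kappa\ge4$, and let constants depend on them. Work on the event of Proposition 4.2 with $\mu=1$, under the conditions of Theorem 3.1. The minimax excess risk over $\mathcal P_\kappa$ lies between $c\Psi$ and $CL^6\Psi$, where*

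$$\Psi=\min\Big\{1,\ \frac dn\Big(1+\frac{\min\{K,d,m\}}{b}\Big)\Big\}\qquad\text{with budget }b,$$

$$\Psi=\min\Big\{1,\ \frac dm,\ \frac dn+\frac{(K\wedge d)\,d^2}{Km^2\rho}\Big\}\qquad\text{with privacy }\rho.$$

*The lower bounds hold for all $m\ge1$, $b\ge1$ and $\rho\in(0,1]$.*

**Remark 4.4 (New centers).** Suppose that the risk is measured at $d$ new centers with Bernoulli patterns and no data. The same proof gives the lower bound $c\min\{1,\frac dn(1+(d\wedge m)/b)\}$ for every $K$, even if the new patterns are announced in advance. So when $m\ge d$, zero-shot prediction at the pooled rate needs on the order of $d^2$ bits per center. This matches the message size of the plug-in estimator.

**Takeaway.** Take $K\le d\le m$. The budget rate is then $d/(m\,(b\wedge K))$, so *$b$ model-sized messages per center are worth the data of only $b$ centers*. Any method that uploads one fixed-precision model or gradient per round needs on the order of $K$ rounds to reach the pooled rate, whatever imputation it uses. Under privacy, if $K\le d$ and $m\rho\le d$, no protocol improves on local learning by more than logarithmic factors. Without mismatch, collaboration at $m\rho=d$ would divide the risk by $K$.

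## 5 Discussion

Under good overlap and conditioning, mismatch leaves the pooled rate unchanged. Its cost appears in communication and privacy, and it depends on how many directions the centers' residuals span. Two federations with the same fraction of missing entries can differ in cost by a factor of $\min\{K,d,m\}$. This favors collecting data in nested tiers when full harmonization is out of reach.

Several limitations remain. We assumed equal center sizes and did not optimize the logarithms or the dependence on $\pi$ and $\kappa$. The lower bound holds for every covariance, but the upper bound does not cover strongly spiked ones. The privacy lower bound concerns public transcripts and does not apply to a trusted aggregator.

# Supplementary Materials

## A Proofs of Section 3.1

**Lemma A.1 (Federated products).** *Under the hypotheses of Theorem 3.1, the centers can answer $T$ adaptively chosen lists of at most $K$ unit vectors $u_1,u_2,\dots$ while respecting the constraint, in such a way that*

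$$\mathbb E\big[\|\hat y_i-\Gamma u_i\|^2\mid\text{earlier rounds}\big]\le\Lambda\eta_i,\qquad\Lambda=CL^5\ge1 .$$

*Proof.* In each round, each center uses $m'=\lfloor m/T\rfloor\ge m/(2T)$ fresh records.

Let $M_l\in\{0,1\}^p$ be the mask of center $l$, with last entry $1$. For a set $\mathcal S$ of centers, put $\Pi^{\mathcal S}=|\mathcal S|^{-1}\sum_{l\in\mathcal S}M_lM_l^\top$. Call $\mathcal S$ *good* if all entries of $\Pi^{\mathcal S}$ are at least $\pi/2$. The set $[K]$ is good. For a good $\mathcal S$ and a record $Z$ at center $l\in\mathcal S$, the vector

$$g(Z,u)=\big((M_lM_l^\top\odot ZZ^\top)\oslash\Pi^{\mathcal S}\big)u$$

depends only on observed entries. Its $j$-th coordinate is $M_{lj}Z_j\langle Z,a\rangle$ for some $a$ with $\|a\|\le2/\pi$, so it has sub-exponential norm at most $C$. The average $\hat y$ of $g(Z,u)$ over $h$ records from each center of $\mathcal S$ is unbiased for $\Gamma u$. By independence,

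$$\mathbb E\|\hat y-\Gamma u\|^2\le\frac{Cd}{h|\mathcal S|}.\tag{3}$$

Below we clip coordinates at $\pm CL$, and in the budget model we round them to multiples of $(nd)^{-2}$. By the exponential tails, this perturbs each estimate by at most $C/n$ in mean square. Each rounded number takes $O(L)$ bits.

*Budget model.* Order the centers cyclically so that every interval of length at least $CL$ is good. A random order has this property with probability at least $1/2$, by Hoeffding's inequality for sampling without replacement and a union bound over intervals and feature pairs. The property can be checked before any data are used. Put $b'=cb/L^3$, so that $b'\ge CL$.

Assign to the directions $i\le m$ successive cyclic intervals, of lengths $g_i=K\wedge\lceil Kb'/i\rceil$. Since $i\le K$, each interval is either $[K]$ or has length at least $b'$, so it is good. Its centers send their local averages of $g(Z,u_i)$. By (3), the error is at most $Cd/(m'g_i)\le CL^4\eta_i$. Each center belongs to at most $1+\sum_ig_i/K\le Cb'L$ intervals.

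For the directions $i>m$, each center splits its $m'$ records into $h=m'\wedge\lfloor b'\rfloor$ nonempty batches. For each batch $B$, it sends the observed coordinates of $|B|^{-1/2}\sum_{Z\in B}\pm Z$, with independent random signs. These $Kh$ vectors are independent, have second moment $\Gamma$, and have sub-Gaussian norm at most $C$. The server treats them as records and uses them for all $i>m$. By (3), the error is at most $Cd/(Kh)\le CL^3\eta_i$.

In total, each center sends at most $T\cdot Cb'L\cdot p\cdot CL$ bits. This is at most $bd$ if the constant in $b'$ is small enough.

*Privacy model.* Take $\mathcal S=[K]$ and clip each coordinate of each $g(Z,u_i)$ at $\pm\beta_0$, where $\beta_0=CL$. For each $i$, each center sends its local average plus $\mathcal N(0,v_iI_p)$ noise, with

$$v_i=\frac{2p\beta_0^2\,iL}{m'^2\rho}.$$

Replacing a record moves each average by at most $2\beta_0\sqrt p/m'$. A Gaussian mechanism with sensitivity $s$ and variance $v$ is $s^2/(2v)$-zCDP, and these parameters add under adaptive composition (Bun and Steinke, 2016). A record is used in one round only, so the total is at most $\sum_{i\le K}\rho/(iL)\le\rho$. After averaging over centers, the error is at most $CLd/n+pv_i/K\le CL^5\eta_i$. ∎

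For a matrix $W$, write $t_r(W)=\sum_{i\ge r}\sigma_i(W)^2$. This is its squared Frobenius distance to the matrices of rank less than $r$. The next lemma is a form of the relaxed-rank argument of Jain et al. (2014).

**Lemma A.2 (Truncation).** *Let $V$ be a best rank-$r_0$ approximation of $W$, and let $\operatorname{rank}M\le s\le r_0$. Then*

$$\|V-M\|_F\le\Big(1+2\sqrt{\tfrac{s}{r_0+1-s}}\Big)\|W-M\|_F .$$

*Proof.* Write $E=W-V=QWQ'$, where $Q$ and $Q'$ project away from the top $r_0$ left and right singular vectors. Since $\langle W,E\rangle=\|E\|_F^2$,

$$\|V-M\|_F^2\le\|W-M\|_F^2+2\langle QMQ',E\rangle\le\|W-M\|_F^2+2\sqrt s\,\|QMQ'\|_F\|E\| .$$

We have $\|QMQ'\|_F\le\|W-M\|_F+\|E\|_F\le2\|W-M\|_F$. Also, $(r_0+1-s)\|E\|^2\le t_{s+1}(W)\le\|W-M\|_F^2$. Substitute both bounds and use $\sqrt{1+4x}\le1+2x$. ∎

**Proof of Theorem 3.1.** The predictors encoded by $W\in\mathcal A$ have excess risk $\|\Gamma^{1/2}(W-W_\star)\|_F^2\le\kappa\|W-W_\star\|_F^2$. Since $t_r(P)=t_r(\Gamma^{1/2}W_\star)$,

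$$\kappa^{-1}t_r(P)\le t_r(W_\star)\le\kappa\,t_r(P),\qquad\kappa^{-1}\le t_1(P)\le\kappa.\tag{4}$$

Put $\beta=\kappa^{-2}$ and $\bar\eta=\beta^2/(128\Lambda L)$. If $\eta_1>\bar\eta$, the protocol outputs the zero predictor, whose excess risk is at most $\kappa\le CL^6\Phi(P)$. Otherwise, let $r_0$ be the largest $r\le K\wedge p$ with $\eta_r\le\bar\eta$.

*Step 1: contraction.* The normal equations give $W_\star=\operatorname{Proj}(W_\star-\Gamma W_\star/\kappa)$. Moreover $\|I-\Gamma/\kappa\|\le1-\beta$, the map $\operatorname{Proj}$ is $1$-Lipschitz, and the $z_i$ are orthonormal. Hence

$$\|W^+-W_\star\|_F\le(1-\beta)\|V-W_\star\|_F+\Big(\sum_{i\le r_0}\sigma_i^2\|\hat y_i-\Gamma u_i\|^2\Big)^{1/2}.\tag{5}$$

*Step 2: noise.* By Lemma A.1, the last sum has conditional expectation at most $\Lambda\sum_{i\le r_0}\sigma_i^2\eta_i$. Split the indices into at most $2L$ dyadic blocks $[r,2r)$. On such a block $\eta_i\le2\eta_r$, and

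$$\sum_{i\ge r}\sigma_i^2=t_r(W)\le2t_r(W_\star)+2\|W-W_\star\|_F^2 .$$

Since $\eta_r\le\bar\eta\le1$ for $r\le r_0$, we obtain

$$\Lambda\sum_{i\le r_0}\sigma_i^2\eta_i\le8\Lambda L\big(\kappa\Phi(P)+\bar\eta\|W-W_\star\|_F^2\big)\le CL^6\Phi(P)+\tfrac{\beta^2}{16}\|W-W_\star\|_F^2 .$$

*Step 3: truncation.* If $r_0=K\wedge p$, then $V=W$. Otherwise $\eta_{r_0+1}>\bar\eta$. In that case, let $c_0=\beta^2/65$ and $s=\lfloor c_0(r_0+1)\rfloor$, and let $M$ be a best rank-$s$ approximation of $W_\star$. Then $\eta_{s+1}\ge c_0\bar\eta$, so

$$\|W_\star-M\|_F^2\le\kappa\,t_{s+1}(P)\le CL^6\Phi(P).$$

Lemma A.2 gives $\|V-M\|_F\le(1+\beta/4)\|W-M\|_F$. In both cases,

$$\|V-W_\star\|_F\le(1+\beta/4)\|W-W_\star\|_F+CL^3\sqrt{\Phi(P)} .$$

*Step 4: conclusion.* Let $e^2=\mathbb E\|W-W_\star\|_F^2$, and define $e^+$ likewise from $W^+$. Minkowski's inequality in (5) gives

$$e^+\le(1-\beta/2)\,e+CL^3\sqrt{\Phi(P)} .$$

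Initially $e\le\|W_\star\|_F\le\kappa$. After $T$ rounds, $e^2\le C/n+CL^6\Phi(P)$. Finally, $\Phi(P)\ge1/(\kappa n)$ by (4), which absorbs the first term. ∎

## B Proofs of Section 3.2

In this appendix constants depend only on $\pi$. We write $t_r=t_r(P_0)$ and $\zeta_r=\min\{1,d/m,\eta_r\}$.

The last two claims of Theorem 3.2 follow from the main inequality. Indeed, $t_r=0$ for $r>K$. For $r\le K$, we have $\eta_r\le2d/m$ in the budget model, and also in the privacy model when $m\rho\ge d$. When $m\le d$, we have $d/m\ge1$.

Write $Z=\Gamma_0^{1/2}G$ and identify the linear form $a^\top G$ with the vector $a$. Let $y$ represent $Y$, and let $Q_k$ project onto the span of the vectors representing $X_j$, $j\in\mathrm{obs}(k)$. Under $P_0$, the residual $\varepsilon_k$ is represented by $\xi_k=(I-Q_k)y$. The matrix $\Xi=\operatorname{avg}_k\xi_k\xi_k^\top$ has eigenvalues $\lambda_1,\dots,\lambda_p$. Let $u_1,\dots,u_p$ be corresponding orthonormal eigenvectors.

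**Step 1: a flat part of the spectrum.** Let $r_1\le p$ maximize $t_i\zeta_i$. In the budget model we may take $r_1\le m$, because $\eta_i$ is constant for $i\ge m$. Put $D=\lfloor\pi d/4\rfloor\ge\pi p/16$, and let $r$ maximize $i\,t_i$ over $i\le r_1\wedge D$. Then $rt_r\ge\frac\pi{16}r_1t_{r_1}$ and $\zeta_r\ge\frac r{r_1}\zeta_{r_1}$. If $r\ge2$, maximality also gives $(r-1)(\lambda_{r-1}+t_r)\le rt_r$. Therefore

$$t_r\zeta_r\ge\frac{\pi}{16}\max_it_i\zeta_i,\qquad\lambda_r\le\frac{2t_r}r .\tag{6}$$

Let $Q_F$ project onto $F=\operatorname{span}(u_r,\dots,u_{r+D-1})$, and let $Q_H$ project onto $H=\operatorname{span}(u_{r+D},\dots,u_p)$. Put $v_k=Q_F\xi_k$ and $\xi_k'=(Q_F+Q_H)\xi_k$. The eigenvalues are nonincreasing and $H$ has codimension at most $\pi d/2$, so

$$\operatorname{avg}_k\|\xi_k'\|^2=t_r,\qquad\frac{\pi t_r}{16}\le\operatorname{avg}_k\|v_k\|^2\le t_r,\qquad\operatorname{tr}(Q_kQ_H)\ge\frac{\pi d}2.\tag{7}$$

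**Step 2: the prior.** Fix $s>0$ with $s^2\le\zeta_r$. Let $A=Q_HAQ_F$ have independent $\mathcal N(0,s^2/d)$ entries in its $H\times F$ block. The standard bound on Gaussian matrices gives $\mathbb E\|A\|^4\le Cs^4$.

Under the law $P_A$, let $G=(I+A)N$ with $N\sim\mathcal N(0,I_p)$. Then $G$ has covariance $I+\Delta$, where $\Delta=A+A^\top+AA^\top$. The perturbation vanishes on $u_1,\dots,u_{r-1}$, so $\Delta\xi_k=\Delta\xi'_k$. This keeps all remainders proportional to $t_r$, even when $t_r\ll t_1$.

The best predictor of center $k$ under $P_A$ is represented by $a_k=Q_ky+\delta_k$. The normal equations read $\delta_k=Q_k\Delta(\xi_k-\delta_k)$. Put $\psi_k=Q_k(A+A^\top)\xi_k$. If $\|A\|\le1/5$, then $\|\Delta\|\le2.2\|A\|\le0.44$, and hence

$$\|\delta_k\|\le4\|A\|\,\|\xi_k'\|,\qquad\|\delta_k-\psi_k\|\le10\|A\|^2\|\xi_k'\| .\tag{8}$$

We reveal to each center its complete records, which can only help it. Since $A^2=0$, we have $(I+A)^{-1}=I-A$ and $\det(I+A)=1$. The score of the records of center $l$ with respect to $A$ is therefore

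$$S_l=\sum_{i=1}^mQ_HN_{li}N_{li}^\top Q_F .$$

Put $\bar S_l=\mathbb E[S_l\mid\mathcal T,A]$ and $\Omega=(Q_F\Xi Q_F)^{1/2}$. Note that $\|\Omega\|_F^2\le t_r$ and $\|\Omega\|^2=\lambda_r$.

**Step 3: information in the transcript.**

**Lemma B.1.** *In either model, $\mathcal I:=\sum_l\mathbb E\|\bar S_l\Omega\|_F^2\le Cd^2t_r/\eta_r$.*

*Proof.* We argue conditionally on $A$. Jensen's inequality gives $\mathcal I\le\sum_l\mathbb E\|S_l\Omega\|_F^2\le ndt_r$. It thus suffices to prove $\mathcal I\le Cndt_r\,b/r$ in the budget model, where $r\le m$, and $\mathcal I\le Cnt_r\,m\rho/r$ in the privacy model.

*Budget model.* Write $S_l\Omega=E_l^\top B_l$, where $E_l$ has rows $Q_HN_{li}$ and $B_l$ has rows $\Omega N_{li}$. These two matrices are independent. Chevet's inequality gives $\mathbb E\|B_l\|\le\sqrt{m\lambda_r}+\sqrt{t_r}$. By Gaussian concentration, the event

$$\mathcal B_l=\{\|B_l\|^2\le\vartheta\},\qquad\vartheta=18m\lambda_r+2t_r,$$

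has probability at least $1-e^{-m}$. Condition further on $B_l$ and apply Jensen's inequality on $\mathcal B_l$ and on its complement:

$$\mathbb E\|\bar S_l\Omega\|_F^2\le\vartheta\,\mathbb E\big\|\mathbb E[E_l\mid\mathcal T,B_l]\big\|_F^2+d\,\mathbb E\big[\|B_l\|_F^2\mathbf 1_{\mathcal B_l^c}\big].$$

By Cauchy–Schwarz, the last term is at most $\sqrt3\,d\,mt_re^{-m/2}\le2dt_r$.

A law with mean $x$ has Kullback–Leibler divergence at least $\|x\|^2/2$ from the standard Gaussian. Writing $N_l=(N_{li})_{i\le m}$, it follows that

$$\mathbb E\big\|\mathbb E[E_l\mid\mathcal T,B_l]\big\|_F^2\le2I(E_l;\mathcal T\mid B_l)\le2I(N_l;\mathcal T).$$

The $N_l$ are independent, so $\sum_lI(N_l;\mathcal T)\le I(N_1,\dots,N_K;\mathcal T)$. This is at most the entropy of the messages given the public coins, which is at most their expected length $Kbd$. By (6) and $r\le m$, we have $\vartheta\le38mt_r/r$. Hence $\mathcal I\le2\vartheta Kbd+2Kdt_r\le Cndt_r\,b/r$.

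*Privacy model.* Fix $l$. Put $\varphi(\mathcal T)=\bar S_l\Omega$ and $x_i=Q_HN_{li}N_{li}^\top\Omega$. Then

$$\mathcal I_l:=\mathbb E\|\varphi(\mathcal T)\|_F^2=\sum_{i=1}^m\mathbb E\langle\varphi(\mathcal T),x_i\rangle .$$

Let $\mathcal T'$ be the transcript obtained when record $i$ is replaced by an independent copy. It has the law of $\mathcal T$ and is independent of $x_i$. Therefore

$$\mathbb E\langle\varphi(\mathcal T'),x_i\rangle=0,\qquad\mathbb E\langle\varphi(\mathcal T'),x_i\rangle^2\le\lambda_r\mathcal I_l .$$

Given both datasets, the $\chi^2$-divergence of the law of $\mathcal T$ from that of $\mathcal T'$ is at most $e^{2\rho}-1\le7\rho$. Cauchy–Schwarz then gives $\mathbb E\langle\varphi(\mathcal T),x_i\rangle\le\sqrt{7\rho\lambda_r\mathcal I_l}$. Thus $\mathcal I_l\le7\rho m^2\lambda_r$. Sum over $l$ and use (6). ∎

**Step 4: a van Trees inequality with side information.** Let $\mathcal O_k$ consist of $\mathcal T$ and the records and coins of center $k$. Given $A$, the pairs (records, coins) of different centers are independent. They remain independent given $(\mathcal T,A)$, by induction on the messages, because each message depends only on one pair and on the past. With $S=\sum_lS_l$, this gives

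$$\mathbb E[S\mid\mathcal O_k,A]=S_k+\sum_{l\ne k}\bar S_l .$$

These summands are uncorrelated. Indeed, for $l\ne l'$ and any fixed $v$, conditional independence gives

$$\mathbb E\langle S_lv,\bar S_{l'}v\rangle=\mathbb E\langle\bar S_lv,\bar S_{l'}v\rangle=\mathbb E\langle S_lv,S_{l'}v\rangle=0 .$$

Define the test vectors

$$U_k=Q_k\Big(\frac d{s^2}A-\mathbb E[S\mid\mathcal O_k,A]\Big)v_k .$$

We have $\mathbb E[S\mid A]=0$ and $\operatorname{avg}_kv_kv_k^\top=\Omega^2$. Lemma B.1 and $s^2\le\zeta_r$ then give

$$\operatorname{avg}_k\mathbb E\|U_k\|^2\le\frac{d^2t_r}{s^2}+mdt_r+\mathcal I\le\frac{Cd^2t_r}{s^2}.\tag{9}$$

For a bounded function $f$ of $\mathcal O_k$, we have $\nabla_A\mathbb E[f\mid A]=\mathbb E[fS\mid A]$. Gaussian integration by parts in $A$ yields $\mathbb E[fS]=\frac d{s^2}\mathbb E[fA]$. Hence $\mathbb E\langle\hat\delta_k,U_k\rangle=0$ for every bounded estimator $\hat\delta_k$ computed from $\mathcal O_k$.

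On the other hand, $\psi_k$ depends only on $A$, so

$$\mathbb E\langle\psi_k,U_k\rangle=\frac d{s^2}\,\mathbb E\langle Q_k(A+A^\top)\xi_k,Av_k\rangle=\operatorname{tr}(Q_kQ_H)\|v_k\|^2+\langle Q_kv_k,Q_H\xi_k\rangle .$$

The last term is at least $-\|\xi_k'\|^2/2$. By (7) and $\pi^2d\ge32$, the average over $k$ is at least $\pi^2dt_r/64$. Apply Cauchy–Schwarz to $\operatorname{avg}_k\mathbb E\langle\psi_k-\hat\delta_k,U_k\rangle$ and use (9). For some $c_1>0$ depending only on $\pi$,

$$\operatorname{avg}_k\mathbb E\|\hat\delta_k-\psi_k\|^2\ge c_1s^2t_r .\tag{10}$$

**Step 5: back to the excess risk.** Let $J\ge1$ be a constant, and take $s$ small enough that $Js\le1/5$. Let $\hat a_k$ represent the output of center $k$. Define $\hat\delta_k$ as the projection of $\hat a_k-Q_ky$ onto the centered ball of radius $4Js\|\xi_k'\|$.

On the event $\{\|A\|\le Js\}$, this ball contains $\delta_k$. So (8) gives

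$$\|\hat\delta_k-\psi_k\|^2\le2\|\hat a_k-a_k\|^2+200J^4s^4\|\xi_k'\|^2 .$$

On this event we also have $\operatorname{avg}_k\mathbb E[\|\hat a_k-a_k\|^2\mid A]\le2\mathcal E(P_A)$, because $I+\Delta\succeq I/2$.

Outside this event, $\|\hat\delta_k-\psi_k\|\le6\|A\|\,\|\xi_k'\|$, and $\mathbb E[\|A\|^2\mathbf 1_{\|A\|>Js}]\le Cs^2/J^2$. Combining both cases with (10),

$$c_1s^2t_r\le4\sup_{\|A\|\le Js}\mathcal E(P_A)+\big(200J^4s^2+C/J^2\big)s^2t_r .$$

Choose $J$ large, and then $s^2=c_2\zeta_r$ with $c_2$ small, so that the bracket is at most $c_1/2$ and $48J^2c_2\le1$. Then some $A$ with $\|A\|\le Js$ satisfies $\mathcal E(P_A)\ge c\,t_r\zeta_r$. By (6), this is the claimed bound.

For this $A$ we have $\|\Delta\|\le1/2$, which gives the bounds on $\Gamma$. The residuals under $P_A$ are represented by $\xi_k-\delta_k$. So (1) and (8) give, for every $i$,

$$t_i(P_A)\le3t_i+48J^2s^2t_r\le3t_i+\Phi(P_0).$$

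Multiplying by $1\wedge\eta_i$ yields $\Phi(P_A)\le4\Phi(P_0)$. This proves Theorem 3.2. ∎

## C Proofs of Section 4

**Proof of Proposition 4.1.** If $\mathrm{obs}(k)\subset\mathrm{obs}(l)$, Pythagoras' theorem gives $\mathbb E(\varepsilon_k-\varepsilon_l)^2=\mathbb E\varepsilon_k^2-\mathbb E\varepsilon_l^2$. Cut $[0,\mathbb EY^2]$ into $h$ equal intervals. Group the centers by their chain and by the interval containing $\mathbb E\varepsilon_k^2$, and pick one residual from each group. By (1), $t_{\omega h+1}\le\mathbb EY^2/h$.

For $r>\omega$, take $h=\lfloor(r-1)/\omega\rfloor\ge r/(2\omega)$. For $r\le\omega$, use $t_r\le\mathbb EY^2$. This proves the first claim. The second follows from $\eta_r\le(1\vee r/\omega)\,\eta_\omega$ and $\mathbb EY^2\le\kappa$. ∎

**Proof of Proposition 4.2.** Let $N\in\mathbb R^{d\times K}$ have entries $\mathbf 1\{j\in\mathrm{obs}(k)\}-\tau$. They are independent, centered, bounded by $1$, and have variance at most $q$. For such a matrix, the bound of Bandeira and van Handel (2016) gives

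$$\|N\|\le C\big(\sqrt{q(K\vee d)}+\sqrt{\log(2Kd)}\big)$$

with probability at least $1-1/(2Kd)$. Together with Chernoff bounds, this shows that the following hold with the stated probability:

- Assumption 1 is satisfied with $\pi=1/8$;
- each feature is missing from at most $2qK$ centers;
- $\|N\|^2\le Cq(K\vee d)$.

The rest of the proof is deterministic. Pad each $\theta_\star^{(k)}$ with zeros and put $\Theta=K^{-1/2}[\theta_\star^{(1)},\dots,\theta_\star^{(K)}]$. Let $\theta_\star=\Sigma^{-1}\gamma$ and $\Theta_0=K^{-1/2}\theta_\star\mathbf 1^\top$. Among vectors supported on $\mathrm{obs}(k)$, the vector $\theta^{(k)}_\star$ is the closest to $\theta_\star$ in the $\Sigma$-norm. Hence

$$\|\Sigma^{1/2}(\Theta-\Theta_0)\|_F^2\le\kappa\operatorname{avg}_k\sum_{j\notin\mathrm{obs}(k)}\theta_{\star j}^2\le Cq\|\gamma\|^2 .\tag{11}$$

Taking $V=\operatorname{span}(Y-X^\top\theta_\star)$ in (1) proves the first claim.

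For the second, let $M$ be a best rank-$r$ approximation of $\Theta-\Theta_0$. By (11), $\|M\|_F^2\le Cq\|\gamma\|^2$. By (4), and since $\Theta_0$ has rank at most one,

$$\kappa\,t_r(P)\ge t_r(\Theta)\ge t_{r+1}(\Theta-\Theta_0)=\|\Theta-\Theta_0-M\|_F^2 .$$

We test against $B=K^{-1/2}\operatorname{diag}(\gamma)N$, which satisfies

$$\|B\|_F^2\le3q\|\gamma\|^2,\qquad\|B\|^2\le\frac{C\mu q\|\gamma\|^2}{K\wedge d}.$$

Wherever $\Theta_{jk}\ne0$, we have $N_{jk}=q$. Therefore

$$\langle\Theta,B\rangle=q\operatorname{avg}_k\gamma_{\mathrm{obs}(k)}^\top\Sigma_{\mathrm{obs}(k)}^{-1}\gamma_{\mathrm{obs}(k)}\ge\frac{q\|\gamma\|^2}{8\kappa}.$$

By duality between the nuclear and operator norms,

$$|\langle\Theta_0+M,B\rangle|\le\big(\|\theta_\star\|+\sqrt r\|M\|_F\big)\|B\|\le Cq\|\gamma\|^2\left(\sqrt{\frac{\mu}{q(K\wedge d)}}+\sqrt{\frac{\mu r}{K\wedge d}}\right).$$

Under the hypotheses, this is at most $q\|\gamma\|^2/(16\kappa)$. Cauchy–Schwarz now gives $\|\Theta-\Theta_0-M\|_F^2\ge cq\|\gamma\|^2$. ∎

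**Proof of Corollary 4.3.** On $\mathcal P_\kappa$ we have $\Phi\le\kappa(1\wedge\eta_{K\wedge p})\le2\kappa(1\wedge\eta_{K\wedge d})$. The upper bounds follow from Theorem 3.1, using local learning instead when $d/m$ is the smallest term.

For the lower bounds, let $P_0$ be centered Gaussian with $\Sigma=I$, $\mathbb EY^2=1$ and $\gamma=\mathbf 1/(2\sqrt d)$. The eigenvalues of $\Gamma_0$ lie in $[1/2,3/2]$, so the law given by Theorem 3.2 belongs to $\mathcal P_4$. Take $r=\lfloor c(K\wedge d)\rfloor\ge1$. Proposition 4.2 gives $t_r(P_0)\ge cq$, and $\zeta_r\ge c\,\zeta_{K\wedge d}\ge c\Psi$. Theorem 3.2 concludes. ∎

**Proof of Remark 4.4.** Appendix B reveals complete records to the training centers, so it uses only the patterns at which the risk is measured. Let $\operatorname{avg}_k$ range over the new centers, and take $\mathcal O_k=\mathcal T$, with their coins made public. The term $mdt_r$ then disappears from (9), so $d/m$ can be removed from $\zeta_r$. Proposition 4.2, applied to the $d$ new patterns, gives $t_r(P_0)\ge cq$ for $r\le cd$ with probability at least $1-d^{-2}$. Conclude as in Corollary 4.3. ∎
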